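\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\hat}{\widehat}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bnu}{\bar\nu}

\title{Selecting the State-Representation\\ When No Model Is Markov}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner acts in an unknown environment, without resets, and is given a class of state-representations, each an automaton with $S$ states. It has to earn as much as the best policy of the best representation. None of the representations is assumed to be Markov, even approximately, and no policy based on them is assumed to mix. The environment may be continuous and partially observed; we only assume that it has a finite, unknown diameter $D$. For every class of finite VC-type dimension $d$, countable or not, we obtain regret $O(T^{1-\kappa}+d^2)$, where $\kappa>0$ depends only on $S$, $D$ and the number $A$ of actions. A lower bound shows that the best possible exponent is $\kappa=(SA^D)^{-\Theta(1)}$. For a fixed finite class, the regret can be made of order $\sqrt T$ up to logarithms.
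\end{abstract}

\section{Introduction}

Maillard, Munos and Ryabko \cite{MMR11} introduced the problem of selecting a state-representation in average-reward reinforcement learning. The learner is given $J$ models, each of which summarizes the history by one of finitely many states, and one of the models turns the interaction into a Markov decision process (MDP). They point out that the presence of this true model in a known finite set is crucial to their work. They ask whether one can do without it and still have sublinear regret against the optimal policy of the best model, and whether uncountable sets of models can be handled. They expect both extensions to require substantial assumptions on the models.

These questions matter because a true model is rarely available. A finite partition of a continuous state space is almost never Markov, and the natural candidates, such as partitions by a few hyperplanes, form a continuum. A short window of past observations is almost never Markov in a partially observed system. A few features chosen from a long list may support a good policy while predicting their own future badly.

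We answer both questions for models that are updated recursively, with no probabilistic assumption on them. Instead we assume that the \emph{environment} has a finite diameter. This is the usual condition for learning finite MDPs without resets, and we state it in a form that makes sense on any state space.

{\bf Previous work.}
When a Markov model is present, the $T^{2/3}$ regret of \cite{MMR11} was improved to $\sqrt T$ in \cite{OMS,UCBMS}, and countable classes were treated in \cite{IBLB}. These bounds are polynomial in the number of models, or in the index of the true one; the possibility of a logarithmic dependence is raised in \cite{OMS}. Finite sets of $\epsilon$-approximate models of a finite MDP are studied in \cite{OMR14}, where the regret contains a term of order $\epsilon DT$. For a finite list of policies, \cite{RLPA} gives $\sqrt T$ regret if the best policy is unichain, with a bound that depends on its bias span and is polynomial in the length of the list.

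Competing with a large class of policies has mostly been studied in episodes of length $H$. Importance sampling needs about $A^H$ episodes \cite{KMN}. In general this cannot be avoided \cite{KAL}, and even strong coverage assumptions leave the cost superpolynomial in $H$ \cite{KLS,Li26}. The work closest to ours is that of Dann, Mansour, Mohri, Sekhari and Sridharan \cite{DMMSS}. In episodic MDPs of rank $K$ they estimate the first few expected rewards of every policy by importance sampling, and extrapolate by the Cayley--Hamilton theorem, at a cost $H^{O(K)}$. We take the idea of extrapolation from them, and our lower bound builds on their slowly advancing combination lock. Our environments, however, have no resets and in general have infinite rank. Truncated importance sampling is used in \cite{HW} to evaluate a policy in a partially observed MDP under a mixing assumption. Random play serves as an approximate reset in \cite{EKM}.

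{\bf Contribution.}
Theorem~\ref{thm:main} gives regret $30\,T^{1-\kappa}+2d^2+C$ against any class of dimension $d$. For $J$ models one may take $d=\log_2J$. Theorem~\ref{thm:lower} shows that the value we obtain for $1/\kappa$ is optimal up to a fixed power. Theorem~\ref{thm:few} gives regret $\sqrt{JA^ST}$, up to logarithms, for finite classes.

The proof rests on two consequences of a finite diameter. First, every finite-state controller has only a bounded number of slow modes, however slowly it mixes. Its behaviour over a polynomially long run is therefore determined by its behaviour over a logarithmically long one. Second, any level of reward that a controller can sustain from some state can also be sustained, with non-negligible probability, after a short spell of random play.

{\bf Outline.}
Section~\ref{sec:not} defines environments, diameter and models. Section~\ref{sec:main} presents the algorithm and the three theorems, which are discussed in Section~\ref{sec:disc}. The proofs are in Sections~\ref{sec:proof}--\ref{sec:few}.

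\section{Notation and definitions}\label{sec:not}

The action set is $\cA=\{0,\dots,A-1\}$ with $A\geq2$, rewards lie in $[0,1]$, and the observation space $\cO$ is Polish. All maps are Borel.

{\bf Environments.}
An environment has a hidden state $x_t$ in a Polish space $\cX$. When action $a_t$ is played, the triple $(r_t,o_t,x_{t+1})$ is drawn from a law that depends only on $(x_t,a_t)$. The learner sees $r_t$ and $o_t$. It knows neither $\cX$ nor this law, and $x_1$ is arbitrary. An MDP is the case $o_t=x_{t+1}$. We write $P_a$ for the transition kernel of the hidden state under action $a$.

For a payoff $f:\cX\to[0,1]$, put $V_0^f=0$ and $V^f_{n+1}=f+\max_aP_aV_n^f$. This is the optimal $n$-step value for an agent that sees the hidden state.

\begin{definition}
The diameter of the environment is the supremum of $V_n^f(x)-V_n^f(x')$ over all $f,n,x,x'$.
\end{definition}

Thus the diameter is the most one can lose by starting in the wrong place, whatever the objective. Throughout, $D\geq1$ is an integer upper bound on it. Here are three cases in which it is finite. In each, rewards and observations are arbitrary.
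\begin{itemize}
\item If $\cX$ is finite and communicating, the diameter is at most that of \cite{UCRL2}, since one can travel from $x'$ to $x$ and then act optimally. The two are equal if every state has an action that stays there: take for $f$ the indicator of a state.
\item If $P_a(x,\cdot)\geq\alpha\mu$ for all $x,a$ and some probability $\mu$, the diameter is at most $1/\alpha$, because $\max_aP_a$ contracts spans by the factor $1-\alpha$.
\item Suppose that $P_a(x,\cdot)\leq\beta\mu$ for all $x,a$, and that from every state some policy leads in $\ell$ steps to a law $\geq\alpha\mu$. Then the diameter is at most $2+2\beta\ell/\alpha$. Indeed, $\sup_{x,a}P_aV_n^f(x)\geq\sup V_n^f-1$. By Markov's inequality the set $\{V_n^f\geq\sup V_n^f-2\}$ has $\mu$-measure at least $1/(2\beta)$, so it can be reached in mean time at most $2\beta\ell/\alpha$. No continuity is needed.
\end{itemize}

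{\bf State representation functions (models).}
Let $\cS=\{1,\dots,S\}$. A \emph{model} is a map $\phi:\cS\times\cA\times[0,1]\times\cO\to\cS$, which summarizes the history through the recursion $s_{t+1}=\phi(s_t,a_t,r_t,o_t)$. A \emph{discretization} is a model that depends on $o_t$ only. Windows of discretized observations are also models.

A \emph{controller} is a pair $c=(\phi,\pi)$ with $\pi:\cS\to\cA$; it plays $a_t=\pi(s_t)$. Under a controller, $z_t=(x_t,s_t)$ is a Markov chain on $\cZ=\cX\times\cS$, although $s_t$ alone need not be.

\begin{definition}
A class $\Phi$ of models has dimension at most $d$ if its members have at most $n^d$ distinct restrictions to any set of $n\geq2$ arguments.
\end{definition}

A class of $J$ models has dimension at most $\log_2J$. A class of Natarajan dimension $d_0$ has dimension at most $d_0(1+2\log_2S)$ \cite{Nat}. We make the usual measurability assumption: there is a countable $\Phi_0\subset\Phi$ such that each member of $\Phi$ is a pointwise limit of a sequence in $\Phi_0$. The controllers built on $\Phi$ and $\Phi_0$ form the sets $\cC$ and $\cC_0$.

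\section{Main results}\label{sec:main}

The long-run reward of a controller may depend on where it starts. We credit it with its best start, and define the benchmark and the regret by
\[
\rho(c)=\limsup_{n\to\infty}\ \sup_{z\in\cZ}\ \frac1n\,\Esp^c_z\sum_{t=1}^nr_t,\qquad
\rho^\star=\sup_{c\in\cC}\rho(c),\qquad
\Delta(T)=T\rho^\star-\sum_{t=1}^Tr_t .
\]
If $\Phi$ happens to contain a Markov model, then $\rho^\star$ is at least the benchmark of \cite{MMR11}.

\subsection{The Extrapolate-and-Retry (EAR) algorithm}

In all estimates and tests, each reward $r_t$ is replaced by a Bernoulli variable of mean $r_t$; the models still read $r_t$ itself. This leaves the expected regret unchanged, and from now on rewards are counted in this way. We write $R_t\in\{0,\dots,t\}$ for the reward collected in the first $t$ steps of a run.

{\bf Restarts and attempts.}
A \emph{restart} with parameter $\ell$ plays a $\mathrm{Binomial}(\ell,1/2)$ number of uniformly random actions. By Lemma~\ref{lem:cover} below, it brings the law of the hidden state close to a fixed law $\nu$. Let $\bnu$ be the product of $\nu$ with the uniform law on $\cS$.

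An \emph{attempt} $(c,\lambda,\ell)$, where $\lambda\leq1$, makes such a restart, draws $s$ uniformly from $\cS$, and follows $c$ from $s$. It \emph{fails}, and stops, at the first $t$ with $R_t<\lambda t-\ell$, where $t$ is counted from the end of the restart. Whether it has failed or not,
\begin{equation}\label{eq:attempt}
\text{an attempt that has lasted $u$ steps in all has earned at least }\lambda u-(2\ell+1).
\end{equation}

{\bf Signatures and scores.}
The algorithm runs in stages. In stage $i$, of length $\tau=2^i$, put $L=\lfloor i/(40\log_2A)\rfloor$. To a bound $D$ on the diameter we associate
\begin{equation}\label{eq:param}
\kappa=\frac1{S^2A^{120D}},\qquad q=\lfloor\tau^\kappa\rfloor,\qquad H=64Dq^{12}.
\end{equation}
A \emph{$D$-system} is an environment with $A$ actions and diameter at most $D$, together with a controller with $S$ states. Its \emph{signature} $p$ describes short runs, and its \emph{score} $F$ describes long ones:
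\[
p(t,j)=\Prob_{\bnu}(R_t=j)\quad(0\leq j\leq t\leq L),\qquad
F(\lambda)=\Esp_{\bnu}\big(R_H/H-\lambda\big)_+\quad(0\leq\lambda\leq1).
\]
Here $\bnu$ is that of the system in question. For the true environment and a controller $c$ we write $p_c$ and $F_c$. Signatures are compared in the sup norm.

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
For each stage $i\geq1$, do the following until $\tau=2^i$ steps have elapsed.
\begin{enumerate}
\item \emph{Exploration.} Make $N=\lceil\tau^{2/3}\rceil$ probes. A probe makes a restart with parameter $i^2$, draws $s$ uniformly from $\cS$, and plays a run of $L$ uniformly random actions. For $c\in\cC_0$, let $\hat p_c(t,j)$ be $A^L$ times the fraction of probes in which $R_t=j$ and $c$, started from $s$, would have chosen all $L$ actions.

\item \emph{Extrapolation.} For each guess $g\in\{1,\dots,i\}$, define $q_g$ and the scores using (\ref{eq:param}) with $D=g$.
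\begin{itemize}
\item For each $c\in\cC_0$, take a $g$-system whose signature is within $\tau^{-1/40}$ of $\hat p_c$, and let $\hat F_c$ be its score. If there is none, put $\hat F_c=0$.
\item Among the pairs $(c,\lambda)\in\cC_0\times\{0,1/q_g,\dots,1\}$ with $\hat F_c(\lambda)\geq2q_g^{-3}$, let $(c_g,\lambda_g)$ be the first with maximal $\lambda$. If there is none, take any pair.
\end{itemize}

\item \emph{Exploitation.} List the pairs $(g,\theta)$, with $g\leq i$ and $\theta\in[0,1]$ a multiple of $1/\lceil\tau^{1/4}\rceil$, by decreasing $\theta$. Start with the first pair, and play in blocks of $b=\lceil\tau^{1/2}\rceil$ steps.
\begin{itemize}
\item With current pair $(g,\theta)$, make successive attempts $(c_g,\lambda_g,q_g)$ until the block ends.
\item If the block has earned less than $\theta b$, move to the next pair.
\end{itemize}
\end{enumerate}
\end{minipage}}
\caption{The Extrapolate-and-Retry strategy.}\label{fig:algo}
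\end{center}
\end{figure}

The algorithm is given in Figure~\ref{fig:algo}. In a given stage $\hat p_c$ has finitely many possible values, so the choice of a $g$-system is a finite table that can be fixed in advance. The algorithm uses neither $D$, nor $d$, nor the horizon.

\subsection{Regret analysis}

\begin{theorem}[Main result]\label{thm:main}
Let $\Phi$ be a class of models with $S$ states and dimension at most $d$. In every environment of diameter at most $D$, and for every $T$, the EAR algorithm satisfies
\[
\Esp\,\Delta(T)\leq30\,T^{1-\kappa}+2d^2+C,\qquad\kappa=\frac1{S^2A^{120D}},
\]
where $C$ depends only on $S$, $A$ and $D$.
\end{theorem}

{\bf Remark.}
For discretizations the exponent need not depend on the number of cells. The maps $\pi\circ\phi$ form a class of discretizations with $A$ cells, dimension at most $d+S\log_2A$, and a benchmark at least as large. Running EAR on this class gives $\kappa\geq A^{-122D}$.

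The next result shows that the exponent has to degrade with both $D$ and $S$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\geq1$ and $T\geq48k^2$. In each of the two cases below there is a class of $T^2$ models such that every algorithm has, in some environment of diameter at most $D$,
\[
\Esp\,\Delta(T)\geq\frac{T^{1-1/k}}{5000\,k^3}.
\]
\begin{itemize}
\item[(a)] $A\geq3$, $D=2n+1$ and $k=A^n-1$, and the models are discretizations with two cells.
\item[(b)] $A\geq2$, $D=1$ and $S=4(k+1)$.
\end{itemize}
\end{theorem}

These classes have dimension at most $2\log_2T$, so a bound of the form given in Theorem~\ref{thm:main} forces $\kappa\leq1/k$. Let $A,D\geq3$ and $S\geq2$, and let $k$ be the larger of $A^{\lfloor(D-1)/2\rfloor}-1$ and $\lfloor S/4\rfloor-1$. Then $A^D\leq k^8$ and $S\leq k^4$. Hence the supremum $\kappa^\star$ of the attainable exponents satisfies
\[
(SA^D)^{1/12}\ \leq\ 1/\kappa^\star\ \leq\ (SA^D)^{120}.
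\]

When the controllers are few enough to be tried one at a time, extrapolation is unnecessary and the usual rate in $T$ is recovered.

\begin{theorem}[Finite classes]\label{thm:few}
For any class of $J$ models with $S$ states, there is an algorithm, using neither $D$ nor $T$, such that in every environment of diameter at most $D$ and for every $T$,
\[
\Esp\,\Delta(T)\leq c_0\sqrt{JA^ST}\,\log^2(2T)+C .
\]
Here $c_0$ is a numerical constant and $C$ depends only on $S$, $A$ and $D$.
\end{theorem}

\section{Discussion and outlook}\label{sec:disc}

{\bf Intuition.}
A finite diameter means that any region where one can stay for long can also be reached quickly, and so is found by random play. There can then be only boundedly many disjoint regions of this kind. A controller may pass between them at arbitrarily small rates, which is why it need not mix. But a bounded number of slow transitions leaves a polynomially small trace on short runs, and importance sampling detects this trace for all controllers at once. As in \cite{MMR11}, a reward test then decides whether to keep playing a model. Here the test has a second use: it discards unlucky starting points.

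{\bf Assumptions.}
Our setting and that of \cite{MMR11} are not nested. They allow arbitrary observations and arbitrary functions of the history, but need a Markov model. We need a finite diameter and recursive models. The latter restriction cannot simply be removed. In Theorem~\ref{thm:lower}(b), take $k=\lfloor\log_2T\rfloor$ and replace each model by the two-valued function of the history that gives its next action. The regret is then at least of order $T/\log^3T$, although $D=1$.

{\bf Regret.}
The exponent $\kappa$ is very small, the additive constants are very large, and we make no claim of computational efficiency. Theorems~\ref{thm:main} and~\ref{thm:lower} describe what is statistically possible under this assumption alone. We do not know the exact power of $S$ or of $A^D$ in $1/\kappa^\star$.

{\bf Span instead of diameter?}
In finite MDPs the diameter can be replaced by the span of the optimal bias \cite{REGAL}. Here it cannot, as the standard combination lock \cite{KAL} shows. Cut time into periods of $k=\lceil\log_2T\rceil\geq2$ steps, and let the observation be the position in the period. Pay $1$ at the end of a period if its actions spell a secret word of $\{0,1\}^k$. Each word defines a two-cell discretization, the optimal gain is $1/k$, and the bias span is at most $2$. A learner finds a uniformly random word with probability at most $T/(k2^k)\leq1/2$, so its regret is at least $T/(2k)$.

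\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first turn the bound on the diameter into a statement about random play. We use it to analyze attempts, and then to show that signatures determine scores. Finally we bound the regret of a stage and sum over stages. Throughout,
\[
m=32D,\qquad M=SA^m,\qquad K=256\,m^4M^2,\qquad
\zeta(\ell)=\big(1-\tfrac14(2A)^{-m}\big)^{\lfloor\ell/m\rfloor}.
\]
Lemmas~\ref{lem:cover}--\ref{lem:rank} concern an arbitrary $D$-system. Its chain starts at $z_0$ and is at $z_t$ after $t$ steps. We put
\[
W(z,\cdot)=\frac1m\sum_{t=0}^{m-1}\Prob_z(z_t\in\cdot).
\]

\subsection{Random play mixes and covers}

\begin{lemma}\label{lem:cover}
There is a probability $\nu$ on $\cX$, depending only on the environment, with the following properties.
\begin{itemize}
\item[(a)] After a restart with parameter $\ell$ from any state, the law of the hidden state is within $\zeta(\ell)$ of $\nu$ in total variation.
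\item[(b)] There is a jointly measurable family of sets $B_z\subset\cZ$ such that, for every $z$, we have $W(z,B_z)\leq1/16$, and the restriction of $W(z,\cdot)$ to the complement of $B_z$ is at most $2M\bnu$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q=A^{-1}\sum_aP_a$ and $\bar Q=m^{-1}\sum_{t<m}Q^t$. On nonnegative functions $Q\leq\max_aP_a\leq AQ$, so $\bar Qf\leq V_m^f/m\leq A^m\bar Qf$. By the definition of the diameter, for all $x,x'$,
\begin{equation}\label{eq:dom}
\bar Qf(x)\leq V_m^f(x)/m\leq A^m\bar Qf(x')+1/32 .
\end{equation}
In particular, $\bar Q(x,B)>1/2$ implies $\bar Q(x',B)\geq A^{-m}/4$. Any two rows of $\bar Q$ are therefore within $1-A^{-m}/4$ in total variation.

A restart has kernel $\Lambda^\ell$, where $\Lambda=(I+Q)/2$. Since $\Lambda^m\geq2^{-m}\bar Q$, the kernel $\Lambda^m$ contracts total variation by the factor $1-(2A)^{-m}/4$. So $\Lambda$ has a unique invariant probability $\nu$, it satisfies (a), and $\nu Q=\nu$.

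Let $B\subset\cZ$, and let $f$ be the indicator of its projection on $\cX$. Then $\nu(f)\leq S\bnu(B)$. The controller cannot beat the optimal value, so $W((x,s),B)\leq V_m^f(x)/m$. Integrating (\ref{eq:dom}) over $x'\sim\nu$ gives
\begin{equation}\label{eq:cover}
W(z,B)\leq M\bnu(B)+1/32 .
\end{equation}
Choose a jointly measurable density $\eta(z,\cdot)$ of $W(z,\cdot)$ with respect to $W(z,\cdot)+\bnu$, and let $B_z$ be the set where $\eta(z,\cdot)>2M(1-\eta(z,\cdot))$. Outside $B_z$ we have $W(z,\cdot)\leq2M\bnu$. Also $M\bnu(B_z)\leq W(z,B_z)/2$, so (\ref{eq:cover}) gives $W(z,B_z)\leq1/16$.
\end{proof}

\subsection{Attempts that last}

\begin{lemma}\label{lem:survive}
For every $\lambda\in[0,1]$, every initial law $\mu$ on $\cZ$, and all integers $n,h,\ell\geq1$,
\begin{equation}\label{eq:survive}
\Prob_{\bnu}\big(R_t\geq\lambda t-\ell\text{ for all }t\leq h\big)\geq\frac1{4M}\Big[\Esp_\mu\Big(\frac{R_n}n-\lambda\Big)_+-\frac{h+\ell}n-\zeta(\ell)\Big].
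\end{equation}
Consequently,
\begin{equation}\label{eq:forever}
\Prob_{\bnu}\big(R_t\geq\lambda t-\ell\text{ for all }t\big)\geq\frac{\rho(c)-\lambda-\zeta(\ell)}{4M}.
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be the event that $R_t\geq\lambda t$ for all $t\leq h+\ell$. We first find a state from which $E$ is not too unlikely, by the counting argument of Pliss \cite{Pliss}.

Put $Y_t=R_t-\lambda t$ and $\underline Y_t=\min_{t\leq u\leq n}Y_u$. Call $t<n$ a \emph{record} if $Y_t=\underline Y_t$. The increment $\underline Y_{t+1}-\underline Y_t$ is zero unless $t$ is a record, and then it is at most $1$. Since $\underline Y_0\leq0$ and $\underline Y_n=Y_n$, there are at least $(Y_n)_+$ records. By the Markov property, each $t\leq n-h-\ell$ is a record with probability at most $\sup_z\Prob_z(E)$. Hence
\begin{equation}\label{eq:pliss}
\Esp_\mu(R_n-\lambda n)_+\leq n\sup_z\Prob_z(E)+h+\ell .
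\end{equation}

Next we move the starting point from $z$ to $\bnu$. Let $t_0=0$, and let the increments $t_j-t_{j-1}$ be uniform on $\{0,\dots,m-1\}$, independent of each other and of the run. Let $\sigma$ be the first $j\geq1$ with $z_{t_j}\notin B_{z_{t_{j-1}}}$. By Lemma~\ref{lem:cover}(b),
\[
\Prob_z(\sigma>j)\leq16^{-j},\qquad
\Prob_z(z_{t_\sigma}\in\cdot)\leq\sum_{j\geq1}16^{-(j-1)}\,2M\bnu\leq4M\bnu .
\]
If $\sigma\leq\lfloor\ell/m\rfloor$, then $t_\sigma\leq\ell$. If $E$ also holds, then for all $t\leq h$,
\[
R_{t_\sigma+t}-R_{t_\sigma}\geq\lambda(t_\sigma+t)-t_\sigma\geq\lambda t-\ell .
\]
The strong Markov property at $t_\sigma$ now gives
\[
\Prob_z(E)\leq16^{-\lfloor\ell/m\rfloor}+4M\,\Prob_{\bnu}\big(R_t\geq\lambda t-\ell\text{ for all }t\leq h\big).
\]
The first term is at most $\zeta(\ell)$, so together with (\ref{eq:pliss}) this proves (\ref{eq:survive}). For (\ref{eq:forever}), take the supremum over $\mu$, then the upper limit in $n$, and then let $h\to\infty$.
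\end{proof}

By Lemma~\ref{lem:cover}(a), both bounds hold for an actual attempt $(c,\lambda,\ell)$, conditionally on any past, after subtracting $\zeta(\ell)$.

\subsection{Short runs determine long runs}

Let $\cB$ be the space of bounded measurable complex functions on $\cZ$, with the sup norm. For a complex $\omega$ with $|\omega|=1$, define $\Gamma f(z)=\Esp_z[\omega^{R_1}f(z_1)]$. Then $\|\Gamma\|\leq1$ and $\Gamma^tf(z)=\Esp_z[\omega^{R_t}f(z_t)]$. The next lemma is a quantitative form of the classical passage from Doeblin's condition to quasi-compactness \cite{YK}. What matters is that $K$ does not depend on the controller.

\begin{lemma}\label{lem:rank}
The operator $\Gamma^{2m}$ is within $1/4$, in norm, of an operator of rank at most $K$.
\end{lemma}

\begin{proof}
For $t<m$ let $G_tf(z)=\Esp_z[\omega^{R_t}f(z_t)\mathbf 1\{z_t\notin B_z\}]$, so that $\|G_t\|\leq1$. By Lemma~\ref{lem:cover}(b), for any $f_0,\dots,f_{m-1}$ in the unit ball of $\cB$,
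\[
\Big\|\frac1m\sum_{t<m}(\Gamma^t-G_t)f_t\Big\|\leq\frac1{16}.
\]
Apply this first to $\Gamma^{2m}=m^{-1}\sum_t\Gamma^t\Gamma^{2m-t}$, and then to each $\Gamma^{2m-t}=m^{-1}\sum_u\Gamma^u\Gamma^{2m-t-u}$. We get
\begin{equation}\label{eq:two}
\Big\|\Gamma^{2m}-\frac1{m^2}\sum_{t,u<m}G_tG_u\Gamma^{2m-t-u}\Big\|\leq\frac18 .
\end{equation}

Put $M'=2mM$. By Lemma~\ref{lem:cover}(b) again, $G_t$ has a kernel $g_t(z,z')$ with respect to $\bnu$, with $|g_t|\leq M'$ and $\int|g_t(z,\cdot)|\,d\bnu\leq1$. So $\int|g_t(z,\cdot)|^2d\bnu\leq M'$ for every $z$. It follows that $G_t$ maps $L^2(\bnu)$ into $\cB$ with norm at most $\sqrt{M'}$, and that its Hilbert--Schmidt norm on $L^2(\bnu)$ is at most $\sqrt{M'}$.

Keeping only the $r$ largest singular values of $G_u$ changes it by at most $\sqrt{M'/r}$ as an operator on $L^2(\bnu)$. This changes $G_tG_u$ by at most $M'/\sqrt r$ as an operator on $\cB$. For $r=64M'^2$ the change is at most $1/8$, and the modified sum in (\ref{eq:two}) has rank at most $m^2r=K$.
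\end{proof}

The error $1/4$ is a constant, so the Cayley--Hamilton argument of \cite{DMMSS} does not apply. We use a perturbation determinant instead.

\begin{lemma}\label{lem:extra}
Let $U=U_0+U_1$ be an operator on a complex Banach space, with $\|U\|\leq1$, $\|U_1\|\leq1/4$ and $\operatorname{rank}U_0\leq r$, where $r\geq1$. Let $\alpha_j=\xi(U^jv)$, where the vector $v$ and the functional $\xi$ have norm at most $1$. Then for $n\geq2$ and $k\geq1$,
\[
|\alpha_n|\leq(32n)^{7r}\big(k\delta+3^{-k}\big),\qquad\text{where }\delta=\max_{j<k}|\alpha_j| .
\]
\end{lemma}

\begin{proof}
For complex $w$ with $|w|<4$, let $Y(w)=wU_0(I-wU_1)^{-1}$ and $\xi_w=\xi\circ(I-wU_1)^{-1}$. Define
\[
\chi(w)=\det\big(I-Y(w)\big),\qquad\psi(w)=\det\big(I-Y(w)+v\otimes\xi_w\big)-\chi(w),
\]
where the determinants are taken on the finite-dimensional space spanned by $v$ and the range of $U_0$. Both functions are analytic, and $\chi(0)=1$. For $|w|\leq3$ we have $\|Y(w)\|\leq15$ and $\|\xi_w\|\leq4$. Bounding eigenvalues by norms gives
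\begin{equation}\label{eq:det}
|\chi(w)|\leq16^r,\qquad|\psi(w)|\leq2\cdot20^{r+1}\qquad(|w|\leq3).
\end{equation}
For $|w|<1$ the operator $I-wU=(I-Y(w))(I-wU_1)$ is invertible, so $\chi(w)\neq0$. The formula for the determinant of a rank-one perturbation then gives
\begin{equation}\label{eq:quot}
\psi(w)=\chi(w)\,\xi\big((I-wU)^{-1}v\big)=\chi(w)\sum_{j\geq0}\alpha_jw^j .
\end{equation}

\emph{The function $\psi$ is small.} By (\ref{eq:det}) and Cauchy's estimate, the $j$-th Taylor coefficients of $\chi$ and $\psi$ are at most $16^r3^{-j}$ and $2\cdot20^{r+1}3^{-j}$ in modulus. By (\ref{eq:quot}), each of the first $k$ coefficients of $\psi$ is at most $\frac32 16^r\delta$ in modulus. Therefore
\[
|\psi(w)|\leq3\cdot20^{r+1}(k\delta+3^{-k})\qquad(|w|\leq1).
\]

\emph{The function $\chi$ is not too small.} By Jensen's formula, $\chi$ has at most $r\log16/\log(3/2)\leq7r$ zeros $w_j$ in the disc $|w|\leq2$, counted with multiplicity. All of them satisfy $|w_j|\geq1$. Write $\chi(w)=\chi_0(w)\prod_j(1-w/w_j)$. On $|w|=3$ each factor has modulus at least $1/2$, so $|\chi_0|\leq2^{11r}$ on $|w|\leq3$. The function $\log(2^{11r}/|\chi_0|)$ is thus nonnegative and harmonic on $|w|<2$, and it equals $11r\log2$ at the origin. By Harnack's inequality it is at most $33r\log2$ on $|w|\leq1$. Hence
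\[
|\chi(w)|\geq2^{-22r}n^{-7r}\qquad(|w|=1-1/n).
\]

Apply Cauchy's estimate to $\psi/\chi$ on this circle. Since $(1-1/n)^{-n}\leq4$,
\[
|\alpha_n|\leq12\cdot20^{r+1}2^{22r}n^{7r}(k\delta+3^{-k})\leq2^{35r}n^{7r}(k\delta+3^{-k}).\qedhere
\]
\end{proof}

From now on $\tau=2^i$, and $q,H$ are given by (\ref{eq:param}). ``For large $i$'' means for all $i$ above a threshold that depends only on $S,A,D$. Note that $q\to\infty$ with $i$.

\begin{lemma}\label{lem:score}
For large $i$, any two $D$-systems whose signatures are within $2\tau^{-1/40}$ have scores within $q^{-3}$, uniformly in $\lambda\in[0,1]$.
\end{lemma}

\begin{proof}
Use primes for the second system, and fix $|\omega|=1$. On $\cB\oplus\cB'$ with the maximum norm, take
\[
U=\Gamma^{2m}\oplus\Gamma'^{2m},\qquad v=(1,1),\qquad\xi(f,f')=\tfrac12\big(\bnu(f)-\bnu'(f')\big).
\]
Then $2\alpha_j=\Esp_{\bnu}\omega^{R_{2mj}}-\Esp'_{\bnu'}\omega^{R_{2mj}}$. By Lemma~\ref{lem:rank}, we may apply Lemma~\ref{lem:extra} with $r=2K$. Take $n=q^{12}$, so that $2mn=H$, and $k=\lfloor L/(2m)\rfloor$, so that $\delta\leq(L+1)\tau^{-1/40}$.

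By Fourier inversion over the $(H+1)$-th roots of unity, the probabilities that the two systems give to any value of $R_H$ differ by at most $2\max_\omega|\alpha_n|$. The scores therefore differ by at most
\begin{equation}\label{eq:scorediff}
2(H+1)\,(32q^{12})^{14K}\,\big(k(L+1)\tau^{-1/40}+3^{-k}\big).
\end{equation}
We have $k\geq i/(80m\log_2A)-2$. So for large $i$ the last factor is at most $\tau^{-1/(80m\log_2A)}$. Moreover,
\[
16000\,mK\log_2A\leq2^{47}D^5S^2A^{64D}\log_2A\leq S^2A^{120D}=1/\kappa,
\]
so this factor is at most $\tau^{-200K\kappa}\leq q^{-200K}$. For large $i$, both $2(H+1)$ and $32q^{12}$ are at most $q^{13}$. Thus (\ref{eq:scorediff}) is at most $q^{13+182K-200K}\leq q^{-3}$.
\end{proof}

\subsection{Regret of stage $i$}

Let $i\geq D$ be large, and suppose that $\tau\geq d^2$. We show that, with probability at least $1-3\tau^{-2}$, the regret accumulated in the stage never exceeds $7\tau^{1-\kappa}$. We may assume $\rho^\star\geq6/q$, since otherwise this is immediate.

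{\bf The estimates.}
By Lemma~\ref{lem:cover}(a), the probes can be coupled with $N$ independent probes started from $\bnu$, except with probability $N\zeta(i^2)\leq\tau^{-2}$. For such a probe, the event counted by $\hat p_c(t,j)$ has probability $A^{-L}p_c(t,j)$.

On $N$ probes, a model is evaluated at no more than $SNL$ arguments. So, as $(c,t,j)$ varies, these events pick out at most $G=(SNL)^dA^S(L+1)^2$ subsets of the probes. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL} states that all frequencies are then within $\alpha$ of their probabilities, except with probability $8Ge^{-N\alpha^2/32}$. Take $\alpha=\tau^{-1/20}$. Then $N\alpha^2\geq\tau^{17/30}$, while $\log G=O(i\tau^{1/2})$, so this probability is at most $\tau^{-2}$ for large $i$.

Since $A^L\leq\tau^{1/40}$, outside these two events every $\hat p_c$ is within $\tau^{-1/40}$ of $p_c$. For the guess $g=D$, the true system is then an admissible choice in the extrapolation step, and Lemma~\ref{lem:score} applies to whichever system is chosen:
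\begin{equation}\label{eq:Fhat}
|\hat F_c(\lambda)-F_c(\lambda)|\leq q^{-3}\qquad\text{for all }c\in\cC_0,\ \lambda\in[0,1].
\end{equation}
We assume (\ref{eq:Fhat}) from now on.

{\bf The selected controller.}
Take $c\in\cC$ with $\rho(c)\geq\rho^\star-1/q$. Apply (\ref{eq:forever}) at level $\rho^\star-2/q$ with $\ell=q$. For large $i$ this gives
\[
\Prob_{\bnu}\big(R_H/H\geq\rho^\star-3/q\big)\geq\frac1{8Mq}.
\]
Let $\lambda$ be the multiple of $1/q$ in $(\rho^\star-5/q,\rho^\star-4/q]$. Then $F_c(\lambda)\geq1/(8Mq^2)\geq4q^{-3}$.

The model of $c$ is a pointwise limit of models in $\Phi_0$. With probability tending to one, these agree with it on all arguments met in a run of $H$ steps. So some $c'\in\cC_0$ has $F_{c'}(\lambda)\geq3q^{-3}$, and therefore $\hat F_{c'}(\lambda)\geq2q^{-3}$. By the selection rule and (\ref{eq:Fhat}),
\begin{equation}\label{eq:selected}
\lambda_D\geq\rho^\star-5/q,\qquad F_{c_D}(\lambda_D)\geq q^{-3}.
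\end{equation}

{\bf Blocks played with the guess $D$.}
Apply (\ref{eq:survive}) to $c_D$, with $\mu=\bnu$, $n=H$, $h=q^8$ and $\ell=q$. By (\ref{eq:selected}), whatever the past, an attempt $(c_D,\lambda_D,q)$ lasts at least $q^8$ steps with probability at least
\[
\frac{q^{-3}-q^{-4}-\zeta(q)}{4M}-\zeta(q)\geq q^{-4}.
\]
Imagine that the attempts of a block are continued past its end. By Chernoff's bound, at least $2b/q^8$ of the first $\lceil4b/q^4\rceil$ attempts last $q^8$ steps or more, except with probability $\exp(-b/(2q^8))\leq\tau^{-3}$. In that case the block contains at most $\lceil4b/q^4\rceil$ attempts. By (\ref{eq:attempt}) it earns at least
\[
\lambda_Db-(2q+1)\lceil4b/q^4\rceil\geq(\rho^\star-6/q)\,b .
\]
With probability at least $1-\tau^{-2}$, this holds for every block of the stage played with $g=D$.

{\bf All blocks.}
On this event, a pair $(D,\theta)$ with $\theta\leq\rho^\star-6/q$ is never abandoned. So every target $\theta$ that is used is at least $\rho^\star-6/q-\tau^{-1/4}$. Each pair accounts for at most one block that misses its target, and there are at most $i(\tau^{1/4}+2)$ pairs. Counting also the exploration and one unfinished block, the regret accumulated in the stage is at all times at most
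\[
N(i^2+L)+b\big(i(\tau^{1/4}+2)+1\big)+\tau\big(6/q+\tau^{-1/4}\big).
\]
For large $i$ this is at most $7\tau^{1-\kappa}$, as claimed.

\subsection{Summing over the stages}

The stages in which $i$ is not large have a total length that depends only on $S,A,D$. Those with $2^i<d^2$ have total length at most $2d^2$. Every other stage begun by time $T$ has $2^i\leq2T$, and contributes at most $7\cdot2^{i(1-\kappa)}+3\cdot2^{-i}$ to the expected regret. These contributions sum to at most $30\,T^{1-\kappa}+3$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Both cases use the same lock. In case (a) its progress is stored in the hidden state. In case (b) it is stored in the correlation between the hidden state and the state of the model.

\subsection{The lock}

Let $J=T^2$ and $\epsilon=\frac14(48k^2T)^{-1/k}$. The hidden state $x_t$ contains a uniform vector $\beta_t\in\{0,1\}^J$ of advice bits and a mark $e_t$. The mark is \emph{tick} with probability $\epsilon$, \emph{pay} with probability $\epsilon/k$, and \emph{blank} otherwise. The vector and the mark are drawn afresh and independently at each step, and are shown in the preceding observation. Only pay steps can give a reward.

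There are $J$ environments. In environment $j$, a step is a \emph{refill} if it is a pay step, or if it is a blank step with $a_t\neq\beta_t(j)$. The start also counts as a refill, and case (a) will have further refills. Say that $j$ is \emph{ripe} at time $t$ if at least $k$ ticks have occurred between the last refill and step $t$. For some $p_0\leq1-1/(2k)$, each construction has the following two properties.
\begin{itemize}
\item[(i)] Until $j$ first becomes ripe, what the learner sees in environment $j$ has a law $\Prob_0$ that does not depend on $j$, and a pay step gives mean reward at most $p_0$.
\item[(ii)] In environment $j$, some policy of model $j$ earns $1$ at a pay step if exactly $k$ ticks have occurred since the previous pay step. Otherwise it earns at least $p_0$ on average.
\end{itemize}

Two consecutive pay steps are separated by exactly $k$ ticks with probability $(\frac k{k+1})^k\frac1{k+1}\geq\frac1{6k}$. So by (ii), in every environment,
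\begin{equation}\label{eq:lowrho}
\rho^\star\geq\frac\epsilon k\Big(p_0+\frac1{12k^2}\Big).
\end{equation}

We now bound the probability of ripeness under $\Prob_0$. Condition on all the marks. Of any $u$ indices chosen before a blank step is drawn, the expected number whose advice agrees with the action at that step is at most $(u+\sqrt u)/2\leq3u/4+1/4$. By induction, the expected fraction of indices that agree with the actions at $n$ given blank steps is at most $(3/4)^n+1/J$.

For $j$ to be ripe at time $t$, there must be no pay step since the $k$-th most recent tick, and $j$ must agree with the actions at all blank steps since then. The probability that there is no such pay step and there are exactly $n$ such blank steps is at most $\binom{n+k-1}{n}\epsilon^k$. Hence
\[
\frac1J\sum_j\Prob_0(j\text{ is ripe at time }t)\leq\sum_{n\geq0}\binom{n+k-1}{n}\epsilon^k\Big(\frac34\Big)^n+\frac1J=(4\epsilon)^k+\frac1J\leq\frac1{24k^2T}.
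\]
So some $j$ becomes ripe by time $T$ with $\Prob_0$-probability at most $1/(24k^2)$. By (i), the probability is the same in environment $j$. Whether $j$ has become ripe by time $t$ is independent of $e_t$. The mean reward at each step in environment $j$ is therefore at most $\frac\epsilon k\big(p_0+\frac1{24k^2}\big)$. With (\ref{eq:lowrho}) and $(48k^2)^{1/k}\leq48$, we obtain
\[
\Esp\,\Delta(T)\geq\frac{\epsilon T}{24k^3}\geq\frac{T^{1-1/k}}{4608\,k^3}.
\]

\subsection{Construction for case (a)}

Besides $(\beta_t,e_t)$, the hidden state contains a fresh uniform digit $\xi_t\in\cA$ and a \emph{core}, neither of which is shown. The core is either a counter $y\in\{1,\dots,k+1\}$ or a word of fewer than $n$ digits. Initially it is a uniform counter.

When the core is a counter and $a_t\neq2$, a tick replaces $y$ by $\min(y+1,k+1)$, and a pay step gives reward $\mathbf 1\{y\neq k\}$. After a refill $y$ is redrawn uniformly, and other steps leave it unchanged. Action $2$ instead replaces the counter by the empty word. When the core is a word, the digit $a_t+\xi_t\bmod A$ is appended, and a word of length $n$ is read as one of the $A^n=k+1$ counter values. Steps that start or extend a word give reward $0$ and count as refills.

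The digits $\xi_t$ are hidden, so a completed word is uniform and independent of what the learner has seen. After fewer than $k$ ticks, a uniform counter equals $k$ with probability exactly $1/(k+1)$. It is read at most once before being redrawn. This gives (i) with $p_0=k/(k+1)$. After $k$ or more ticks the counter equals $k+1$. So the discretization that outputs the $j$-th advice bit gives (ii).

An agent that sees $\xi_t$ can reach any core from any state in a deterministic number of steps between $1$ and $2n+1$. Let $\bar V_h$ be the maximum over cores of $V_h^f$ averaged over the fresh coordinates. Then $\bar V_{h-1}-2n\leq V_h^f(x)\leq\bar V_{h-1}+1$ for every $x$. The diameter is thus at most $2n+1$.

\subsection{Construction for case (b)}

The hidden state is $(\beta_t,e_t,\xi_t)$, where $\xi_t\in\{0,1\}^k$ is fresh, uniform and not shown. The hidden states are i.i.d.\ whatever the actions, so the diameter is at most $1$. Addition below is modulo $2$.

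Let $\Sigma_t$ be the shift $\xi\mapsto(0,\xi(1),\dots,\xi(k-1))$ if step $t$ is a tick, and the identity otherwise. The observation is $o_t=(e_t,w_t,\beta_{t+1},e_{t+1})$. Here $w_t=\xi_{t+1}+\Sigma_t\xi_t$, except at a refill, where $w_t$ is an independent uniform vector. A pay step gives reward $\mathbf 1\{a_t\equiv\xi_t(k)\bmod2\}$.

To check (i), define the observable vectors $\hat\xi_1=0$ and $\hat\xi_{t+1}=w_t+\Sigma_t\hat\xi_t$, and put $\eta_t=\xi_t+\hat\xi_t$. Each $w_t$ is uniform and independent of the past. At a refill, $\eta_{t+1}$ is uniform and independent of $w_t$ and of the past. At other steps $\eta_{t+1}=\Sigma_t\eta_t$. So after fewer than $k$ ticks, $\eta_t(k)$ is one of the uniform bits drawn at the last refill, and nothing seen so far depends on it. The reward at a pay step is then an independent fair coin. This gives (i) with $p_0=1/2$.

Model $j$ stores the number $p$ of ticks since the last pay step, modulo $k+1$, together with a bit $v$ and its next action in $\{0,1\}$. This makes $4(k+1)$ states. After each step it first updates $p$. If $p$ has just become $1$, it sets $v=w_t(1)$. Otherwise, if $p\geq1$, it adds $w_t(p)$ to $v$. At a pay step it plays $v$ if $p=k$, and $0$ otherwise. At all other steps it plays the $j$-th advice bit. In environment $j$ this maintains $v=\xi_t(p)$ whenever $p\geq1$, which gives (ii). \qed

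\section{Proof of Theorem~\ref{thm:few}}\label{sec:few}

{\bf The algorithm.}
Stage $i$ consists of epochs $k=0,\dots,i-1$, of lengths $2^k$. Put $\gamma=2i^2+1$ and $\epsilon_k=\gamma\sqrt{|\cC|2^{-k}}$, where $|\cC|=JA^S$. A level $\lambda$ is set to $1$ at the start of the stage. During epoch $k$ the learner makes successive attempts $(c,\lambda,i^2)$, drawing $c$ uniformly from $\cC$ each time. After each failure it lowers $\lambda$ by $\gamma2^{-k}$. At the end of the epoch it interrupts the current attempt and replaces $\lambda$ by $\min(1,\lambda+2\epsilon_k)$.

{\bf The level stays high.}
Suppose that epoch $k$ starts with $\lambda\geq\rho^\star$. We claim that, for large $i$, the level stays at least $\rho^\star-2\epsilon_k$ throughout the epoch, except with probability $e^{-i^2/(4M)}$.

Attempts fail only at positive levels, so $\lambda\geq-\gamma2^{-k}\geq-\epsilon_k$. This proves the claim if $\epsilon_k\geq1$. Otherwise, a violation requires that the first $\epsilon_k2^k/\gamma-1$ or more attempts made at levels at most $\rho^\star-\epsilon_k$ all fail. Apply (\ref{eq:forever}) to a best controller. Each of these attempts, given the past, never fails with probability at least
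\[
\frac1{|\cC|}\Big(\frac{\epsilon_k}{4M}-2\zeta(i^2)\Big)\geq\frac{\epsilon_k}{8M|\cC|},
\]
where the inequality holds for large $i$ because $\epsilon_k\geq2^{-i/2}$. Since $\epsilon_k^22^k/\gamma=\gamma|\cC|$, a violation has probability at most $e^{-(\gamma-1)/(8M)}$, as claimed.

When the claim holds, the next epoch again starts with $\lambda\geq\rho^\star$. So it holds in all epochs of the stage, except with probability $ie^{-i^2/(4M)}$.

{\bf The regret.}
Let $\rho^\star+u_k$ be the level at the start of epoch $k$. Suppose that after $t\leq2^k$ steps of the epoch the level is $\rho^\star+v$. There have been $2^k(u_k-v)/\gamma$ failures, so by (\ref{eq:attempt}) the regret over these steps is at most
\[
2^ku_k-(t+2^k)v+\gamma .
\]
For a completed epoch we have $t=2^k$ and $v\geq u_{k+1}-2\epsilon_k$, so this is at most $2^ku_k-2^{k+1}u_{k+1}+2^{k+2}\epsilon_k+\gamma$. For the epoch in progress we have $v\geq-2\epsilon_k$, so it is at most $2^ku_k+2^{k+2}\epsilon_k+\gamma$. The terms $2^ku_k$ telescope. The regret accumulated in the stage is therefore at all times at most
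\[
u_0+\sum_{k<i}\big(2^{k+2}\epsilon_k+\gamma\big)=O\big(i^2\sqrt{|\cC|\,2^i}\big).
\]
Sum over the stages begun by time $T$. The stages with small $i$, and the series $\sum_i2^i\,ie^{-i^2/(4M)}$, contribute a constant that depends only on $S,A,D$. \qed

\end{document}
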